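# Tight bounds on the number of iterations of Lloyd's method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lloyd's method for clustering $n$ points of $\mathbb R^d$ into $k$ groups stops after $n^{O(kd)}$ iterations, because it never visits the same Voronoi partition twice. This bound is shown to be tight, up to the constant in the exponent, for all $k\ge2$ and $d\ge 2$ with $kd\le n^{0.99}$. In constant dimension this answers a question of Vattani.

## 1 Introduction

For data $x_1,\ldots,x_n\in\mathbb R^d$, the *$k$-means cost* of centers $\mu_1,\ldots,\mu_k$ is
$$\sum_{i=1}^n\ \min_{1\le t\le k}\|x_i-\mu_t\|^2 .$$
The standard way to reduce this cost is Lloyd's method [8]: assign each point to its nearest center, move each center to the mean of its points, and repeat. No partition of the data can recur, and only $n^{O(kd)}$ partitions are induced by $k$ centers [7]. So the method stops within $n^{O(kd)}$ iterations.

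This argument looks very wasteful, since it counts every partition the method could conceivably visit. The known lower bounds do not tell us whether it is. Vattani [12] showed that $2^{\Omega(k)}$ iterations may be needed, which is exponential when $k$ is proportional to $n$. But usually there are far more points than clusters, and for fixed $k$ and $d$ we know of no published lower bound that is more than linear in $n$. For instance, if $k=d=20$, the worst case could be anywhere between $n$ and $n^{400}$.

We show that the counting argument gives the right answer: the worst case is $n^{\Theta(kd)}$. When $k=d=20$, it is $\Omega(n^{149})$. In particular, there is no bound of the form $f(k,d)\cdot n^{O(1)}$, nor one of the form $f(k,d)\cdot n^{O(k+d)}$.

The proof makes Lloyd's method run a counter with about $kd/2$ digits, in a base of order $n/(kd)$. A digit is stored in the tilt of the boundary between two clusters, along one coordinate. It advances when two nearby points trade places across that boundary. Each digit lives at a much smaller scale than the one before, which can therefore reset it.

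It might seem that so many scales cannot share the same centers, since any motion of a large digit should push the neighboring boundaries far past the points that operate the small digits. However, along the trajectory of our counter, this unwanted motion is a sum of contributions from individual digits. It can then be cancelled using just four extra dimensions.

## 2 Detailed overview

### 2.1 Defining the number of iterations

Here is the algorithm. Its input is a data set $X\subset\mathbb R^d$ and $k$ initial centers.

```
procedure Lloyd(X, μ_1, ..., μ_k)
  repeat
    for each t:  C_t ← {x in X : μ_t is the nearest center to x}
    for each t:  μ_t ← mean(C_t)
  until the partition (C_1, ..., C_k) stops changing
```

Implementations differ in how they treat ties and empty clusters. Our examples have neither.

**Definition 1.** A run is *clean* if no point ever has two nearest centers and no cluster is ever empty. Its *length* is the number of distinct partitions it produces. Let $T(n,k,d)$ be the greatest length of a clean run with $k$ centers on at most $n$ points of $\mathbb R^d$.

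We allow repeated points, and count them with multiplicity. This does not affect $T$. A clean run is determined by finitely many strict inequalities that are continuous in the data, so it survives a small perturbation that makes the points distinct.

### 2.2 Main result

**Theorem 2.** *There is an absolute constant $c>0$ such that for all $k\ge2$, $d\ge2$ and $n\ge kd$,*
$$\left(\frac{cn}{kd}\right)^{ckd}\ \le\ T(n,k,d)\ \le\ \left(\frac{4enk}{d}\right)^{kd}.$$
*Thus for any fixed $\epsilon>0$ and large $n$, we have $T(n,k,d)=n^{\Theta(kd)}$ throughout the range $kd\le n^{1-\epsilon}$.*

The upper bound is the known counting argument. The lower bound comes from two constructions, and the main one has explicit constants.

**Theorem 3.** *Let $k\ge2$ and $m\ge1$ be integers.*

*(a) If $d\ge7$, then $T(12kdm,k,d)\ge m^p$, where*
$$p=\lfloor k/2\rfloor(d-7)+k-1\ \ge\ (k-1)(d-5)/2 .$$

*(b) If $d\ge2$, then $T(24dm,2,d)\ge m^{d-1}$.*

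*(c) For $d$ and $p$ as in (a), there is a data set of $O(k^3dm)$ points on which Lloyd's method, seeded by $k$-means++, has a clean run of length at least $m^p$ with probability at least $0.99$.*

For fixed $k$ and $d$, part (a) determines the exponent of $n$ to within a factor that tends to 2 as both grow. We leave this last factor open. For two clusters, part (b) determines the exponent to within an additive 1, since hyperplanes induce only $O(n^d)$ partitions.

### 2.3 The planar case

The main construction needs a few spare dimensions. In Appendix II we give a different one that needs none.

**Theorem 4.** *There is an absolute constant $C$ such that $T(Ckm^3,k,2)\ge m^{\lfloor k/2\rfloor}$ for all $k\ge2$ and $m\ge1$.*

### 2.4 Related work

**Lloyd's method.** The upper bound is due to Inaba, Katoh and Imai [7]. Dasgupta [4] and Har-Peled and Sadri [6] gave linear lower bounds on the line, in which points cross a boundary one after another. A single digit of our counter works in this way.

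Arthur and Vassilvitskii [2] obtained the first superpolynomial bound, $2^{\Omega(\sqrt n)}$, by adding clusters that reset a configuration and make it run again. They also extended their bound to random initial centers. Vattani [12] obtained $2^{\Omega(k)}$ in the plane, from a chain of gadgets at geometrically varying scales, each of which restarts its neighbor twice. We take from these papers the ideas of resetting, of separating scales, and of steadying a center with many coincident points.

Vattani asked whether a gadget with $\Theta(n/k)$ points can restart its neighbor $\Omega(n/k)$ times, which would give a bound of $(n/k)^{\Omega(k)}$ in constant dimension. Theorem 3(a) supplies such gadgets in dimension seven, and Theorem 4 gives $(n/k)^{\Omega(k)}$ in the plane. The further factor of $d$ in the exponent requires each cluster to take part in $\Omega(d)$ gadgets at once.

Roughgarden and Wang [10] showed that computing the outcome of Lloyd's method is PSPACE-complete. Manthey et al. [9] showed that the Hartigan–Wong method, a different local search, is PLS-hard even for $k=2$. On the positive side, Lloyd's method has polynomial smoothed complexity [1]. This is consistent with our examples, which tolerate only very small perturbations.

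**Threshold networks.** Counters with geometrically decreasing weights are a classical way to produce long transients in symmetric threshold networks [5, 11], and our counter belongs to this tradition. Here we also need each digit to occupy a single dimension, however large its base, and we need the network to be realized by actual means and nearest-center assignments.

## 3 Lloyd's method can run a counter

### 3.1 Proof outline

The proof of Theorem 3 has three parts.

I. We define a counter with $p$ digits that runs for at least $m^p$ steps. Its digits are written in unary, using on/off *switches*, and each switch is updated by a linear threshold rule.

II. We attach a vector to each switch. Turning the switch on transfers this vector from one cluster to the next. The threshold rule then becomes a test of the tilt of the boundary between those clusters.

III. We replace each switch by two data points, which must cross the boundary in opposite directions at the same moment. For this, the boundary must keep passing almost exactly through their midpoint. The four extra dimensions are used to arrange that.

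Some routine proofs are deferred to Appendix I.

### 3.2 The counter

Put $M=3m+1$. The counter has digits $c_1,\ldots,c_p\in\{0,\ldots,M\}$. The value $0$ is called *idle* and the value $M$ is called *done*. A value between $1$ and $3m$ is called *run*, *ack* or *clear* according to whether it is $1$, $2$ or $0$ modulo 3. Run and ack values are *high*, and the others are *low*.

The digits start at zero and are updated simultaneously, each by the first rule that applies.

1. If $\alpha>1$ and $c_{\alpha-1}$ is low, then $c_\alpha$ becomes $0$.
2. If $c_\alpha=M$, it stays. It also stays if $\alpha<p$, $c_\alpha$ is a run value, and $c_{\alpha+1}\ne M$.
3. Otherwise, $c_\alpha$ increases by one.

In words, a digit waits for the next one to finish, acknowledges this, clears it, and starts it again.

**Lemma 5.** *The counter reaches the fixed state $(M,0,\ldots,0)$, and takes at least $m^p$ steps to do so. In every state it visits, and for every $\alpha<p$:*

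- *if $c_\alpha$ is idle or done, then $c_{\alpha+1}=0$;*
- *if $c_\alpha$ is ack or clear, then $c_{\alpha+1}=M$.*

The counter is deterministic, so the states on the way to the fixed state are all distinct.

### 3.3 Expressing the counter by thresholds

There is a switch $s=(\alpha,j)$ for each $1\le\alpha\le p$ and $1\le j\le M$. It is *on* when $c_\alpha\ge j$. Put $H=M+1$ and define
$$h(c)=\begin{cases}H&\text{if $c$ is a run value}\\ H+1&\text{if $c$ is an ack value}\\ 0&\text{otherwise,}\end{cases}\qquad\qquad \Delta_j=h(j)-h(j-1).$$
Digit $\alpha$ has scale $\sigma_\alpha=(10H)^{-\alpha}$. It also has a coefficient $\kappa_\alpha\in\{1,-2\}$, to be chosen shortly. At the ends we use the conventions $c_0=c_{p+1}=0$ and $\sigma_{p+1}=0$. The *field* at switch $s=(\alpha,j)$ is
$$F_s=\sigma_\alpha^2\big(c_\alpha+h(c_{\alpha-1})\big)+\sigma_{\alpha+1}^2\,\Delta_j\big(c_{\alpha+1}+\kappa_\alpha^2h(c_\alpha)\big).\tag{1}$$

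**Lemma 6.** *There are thresholds $\theta_s$ with the following property. In every state the counter visits, $F_s>\theta_s$ if $s$ is on in the next state, and $F_s<\theta_s$ if it is off in the next state.*

The first term of (1) is much the larger. It makes each switch trigger its successor, and it turns them all off when $h(c_{\alpha-1})$ drops to zero. The threshold of an ack switch is set so finely that the second term decides when it turns on.

This completes part I.

### 3.4 Storing the digits in the centers

Arrange the clusters in a row, and say that *link* $t$ joins clusters $t$ and $t+1$, for $1\le t<k$. Put $q=d-6$. Deal out the digits in order, $q$ to each odd link and one to each even link. The total is
$$\lfloor k/2\rfloor q+\lfloor (k-1)/2\rfloor=p .$$
A switch belongs to the link of its digit. Set $\kappa_\alpha=-2$ if digit $\alpha+1$ lies on the link after that of $\alpha$, and $\kappa_\alpha=1$ otherwise.

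Let $e_1,e_2,\ldots$ run cyclically through the standard basis of $\mathbb R^{q+2}$, so that any $q+2$ consecutive ones are orthonormal. Switch $s=(\alpha,j)$ gets the vector
$$v_s=\sigma_\alpha e_\alpha+\kappa_\alpha\sigma_{\alpha+1}\Delta_j\,e_{\alpha+1}.$$
Summing over the switches of link $t$ that are on gives
$$V_t=\sum_{\alpha\text{ on link }t}\big(\sigma_\alpha c_\alpha e_\alpha+\kappa_\alpha\sigma_{\alpha+1}h(c_\alpha)\,e_{\alpha+1}\big).$$
Set $V_0=V_k=0$. We think of $V_t$ as having been transferred from cluster $t$ to cluster $t+1$, so that the net gain of cluster $t$ is
$$w_t=V_{t-1}-V_t .$$

**Lemma 7.** *(a) If $s$ belongs to link $t$, then $v_s\cdot(w_{t+1}-w_t)=2F_s$.*

*(b) There are numbers $\gamma_{t,s}$, zero unless $s$ belongs to link $t-1$ or $t$, such that in every state the counter visits,*
$$\|w_t\|^2=\sum_{s\text{ on}}\gamma_{t,s}.$$

*Proof.* Two adjacent links carry $q+1$ digits, so their vectors involve at most $q+2$ consecutive $e_\alpha$. Every inner product below is between vectors from equal or adjacent links. We may therefore compute as though all the $e_\alpha$ were orthonormal.

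For (a), let $s=(\alpha,j)$, and write $w_{t+1}-w_t=2V_t-V_{t-1}-V_{t+1}$. The coefficient of $e_\alpha$ here is
$$2\sigma_\alpha\big(c_\alpha+h(c_{\alpha-1})\big),$$
whether digit $\alpha-1$ is on link $t$ (with $\kappa_{\alpha-1}=1$) or on link $t-1$ (with $\kappa_{\alpha-1}=-2$). The coefficient of $e_{\alpha+1}$ is $2\sigma_{\alpha+1}(c_{\alpha+1}+h(c_\alpha))$ if $\kappa_\alpha=1$, and $-\sigma_{\alpha+1}(c_{\alpha+1}+4h(c_\alpha))$ if $\kappa_\alpha=-2$. In both cases the inner product with $v_s$ is $2F_s$.

For (b), expand $\|w_t\|^2$. It is a fixed linear combination of terms $c_\alpha^2$, $h(c_\alpha)^2$ and $h(c_\alpha)c_{\alpha+1}$, in which all the digits that appear are on links $t-1$ and $t$. Only the last kind of term involves two digits. But by Lemma 5, in every visited state,
$$h(c_\alpha)\,c_{\alpha+1}=Hc_{\alpha+1}+\begin{cases}M&\text{if $c_\alpha$ is ack}\\ -HM&\text{if $c_\alpha$ is clear}\\ 0&\text{otherwise.}\end{cases}$$
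Hence $\|w_t\|^2=\sum_\alpha\phi_{t,\alpha}(c_\alpha)$, summed over the digits of those two links, for some functions with $\phi_{t,\alpha}(0)=0$. Take $\gamma_{t,(\alpha,j)}=\phi_{t,\alpha}(j)-\phi_{t,\alpha}(j-1)$. ∎

Part (b) is the key fact. Although $\|w_t\|^2$ is a quadratic function of the switches, it agrees with a linear one along the whole trajectory. This completes part II.

### 3.5 The data set

Write $\mathbb R^d=\mathbb R^4\times\mathbb R^{q+2}$. Let $b,f_0,f_1,f_2$ be the standard basis of $\mathbb R^4$, and let $f_t$ mean $f_{t\bmod 3}$. Cluster $t$ has a *home* $\beta_t$, and link $t$ has a *pivot* $P_t$:
$$\beta_t=2t\,b,\qquad P_t=(2t+1)\,b+f_t .$$
The squared distance from $P_t$ is 2 to each of $\beta_t$ and $\beta_{t+1}$, and at least 10 to every other home.

Let $\delta>0$ be small. A switch $s$ of link $t$ is represented by the two points
$$x_s^\pm=\Big(P_t\pm\tfrac12\delta^2z_s,\ \ \pm\tfrac12\delta\,v_s\Big),$$
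where $z_s\in\mathbb R^4$ will be chosen independently of $\delta$.

Each state of the counter defines a partition of these points. If $s$ is off, then $x_s^+$ is in cluster $t$ and $x_s^-$ is in cluster $t+1$. If $s$ is on, they are exchanged. The number of switch points in a cluster does not depend on the state, and is at most $L=(q+1)M$.

Bring each cluster up to size $N=3L$ by adding coincident *anchor* points, which belong to it in every state. Place them so that in the all-zero state the mean of cluster $t$ is exactly $(\beta_t,0)$. The total number of points is
$$kN=3k(d-5)(3m+1)\le12kdm .$$

In any state, the mean of cluster $t$ is then
$$\mu_t=\Big(\beta_t+\frac{\delta^2y_t}{N},\ \frac{\delta\,w_t}{N}\Big),\qquad\text{where}\quad y_t=\sum_{\substack{s\text{ on}\\ \text{link }t-1}}z_s\ -\sum_{\substack{s\text{ on}\\ \text{link }t}}z_s .\tag{2}$$
Both sums are restricted to switches that are on.

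### 3.6 Holding the boundaries in place

Let $s$ belong to link $t$. For $i\in\{t,t+1\}$, equation (2) gives
$$\|x_s^\pm-\mu_i\|^2=2+2\delta^2(P_t-\beta_i)\cdot\Big(\pm\frac{z_s}{2}-\frac{y_i}{N}\Big)+\delta^2\Big\|\pm\frac{v_s}{2}-\frac{w_i}{N}\Big\|^2+O(\delta^4).$$
Here and in the rest of this section, $O(\cdot)$ refers to $\delta\to0$ with everything else fixed. Subtracting, and using Lemma 7(a),
$$\frac{N}{2\delta^2}\Big(\|x_s^\pm-\mu_t\|^2-\|x_s^\pm-\mu_{t+1}\|^2\Big)=\pm\big(F_s+N\,b\cdot z_s\big)+\Omega_t+O(\delta^2),\tag{3}$$
where
$$\Omega_t=\frac{\|w_t\|^2-\|w_{t+1}\|^2}{2N}-(f_t+b)\cdot y_t+(f_t-b)\cdot y_{t+1}.$$
The term $\Omega_t$ measures how far the boundary has drifted from the pivot. We have just enough freedom to remove it.

**Lemma 8.** *The vectors $z_s$ can be chosen so that $N\,b\cdot z_s=-\theta_s$ for every switch, and $\Omega_t=0$ for every link in every state the counter visits.*

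*Proof.* Put $\Gamma_{t,s}=(\gamma_{t,s}-\gamma_{t+1,s})/(2N)$ for $1\le t<k$, and $\Gamma_{0,s}=\Gamma_{k,s}=0$. By Lemma 7(b) and (2), $\Omega_t$ is a sum of contributions from the switches that are on. A switch $s$ of link $r$ contributes nothing if $|t-r|>1$. Otherwise it contributes
$$\begin{aligned}
&\Gamma_{r-1,s}-(f_{r-1}-b)\cdot z_s&&\text{if }t=r-1,\\
&\Gamma_{r,s}+2f_r\cdot z_s&&\text{if }t=r,\\
&\Gamma_{r+1,s}-(f_{r+1}+b)\cdot z_s&&\text{if }t=r+1.
\end{aligned}$$
The vectors $b,\ f_{r-1}-b,\ f_r,\ f_{r+1}+b$ form a basis of $\mathbb R^4$. So there is a unique $z_s$ that makes these three expressions vanish and has $b\cdot z_s=-\theta_s/N$. ∎

We can now put the pieces together.

*Proof of Theorem 3(a).* Suppose the centers are the means (2) of some visited state. We claim that for small $\delta$, the next assignment has no ties and produces the partition of the next state.

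As $\delta\to0$, the center $\mu_t$ tends to $(\beta_t,0)$. In this limit the Voronoi cell of cluster $t$ contains, in its interior, every point whose $b$-coordinate differs from $2t$ by less than 1. Cluster $t$ has at most $L$ switch points, whose $b$-coordinates tend to $2t\pm1$, and at least $2L$ anchors. The limiting $b$-coordinate of the anchors is therefore within $1/2$ of $2t$, and so they stay in cluster $t$.

The points $x_s^\pm$ of link $t$ tend to $(P_t,0)$, so they go to cluster $t$ or $t+1$. By Lemma 8, the right-hand side of (3) is $\pm(F_s-\theta_s)+O(\delta^2)$. Thus if $F_s>\theta_s$, then $x_s^+$ goes to cluster $t+1$ and $x_s^-$ to cluster $t$. If $F_s<\theta_s$, the reverse happens. Lemma 6 now gives the claim.

There are finitely many states, so one $\delta$ works for all of them. Start from the centers $(\beta_t,0)$, which are the means of the all-zero state. The run is clean and follows the counter, and by Lemma 5 its length is at least $m^p$. ∎

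*Proof of Theorem 3(b).* With only one link, symmetry does the work of Lemma 8. Take $p=q=d-1$ and work in $\mathbb R\times\mathbb R^{d-1}$. Let $b$ span the first factor, let $e_1,\ldots,e_p$ be the standard basis of the second, and set $f_1=0$ and $z_s=-\theta_sb/N$. Lemma 7(a) and equation (3) hold as before. Since $w_1=-w_2$ and $y_1=-y_2$, we have $\Omega_1=0$. The rest of the argument is unchanged, and there are $2N=6dM\le24dm$ points. ∎

## 4 Appendix I: Remaining proofs for the main theorem

### 4.1 Proof of Lemma 5

Suppose $(c_\alpha,\ldots,c_p)$ starts at zero, and that either $\alpha=1$ or $c_{\alpha-1}$ remains high. We show by downward induction on $\alpha$ that $c_\alpha$ first equals $M$ after a finite number of steps, at least $m^{p-\alpha+1}$, and that all later digits are then zero. We also show that the two implications of the lemma hold among these digits throughout. Call this process a *sweep* of digit $\alpha$.

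A sweep of digit $p$ takes $M\ge m$ steps. For $\alpha<p$, the first step takes $c_\alpha$ to a run value and leaves the later digits at zero. Digit $\alpha$ then waits while digit $\alpha+1$ performs a sweep. The next three steps are
$$(\text{run},M,0,\ldots,0)\to(\text{ack},M,0,\ldots,0)\to(\text{clear},M,0,\ldots,0)\to(\text{run or done},0,0,\ldots,0).$$
This happens once for each of the $m$ run values. The implications hold during the inner sweeps by induction, and in the remaining states by inspection.

The lemma is the case $\alpha=1$.

### 4.2 Proof of Lemma 6

Put $H_1=0$ and $H_\alpha=H$ for $\alpha>1$. Call $(\alpha,j)$ a *sensor* if $\alpha<p$ and $j$ is an ack value. Define
$$\theta_{(\alpha,j)}=\begin{cases}\sigma_\alpha^2(H_\alpha+j-1)+\sigma_{\alpha+1}^2\big(M-\tfrac12+\kappa_\alpha^2H\big)&\text{for a sensor}\\[2pt] \sigma_\alpha^2\big(H_\alpha+j-\tfrac32\big)&\text{otherwise.}\end{cases}$$
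Consider the integer $I=c_\alpha+h(c_{\alpha-1})-H_\alpha-j+1$.

We have $|\Delta_j|\le2H$ and $0\le c_{\alpha+1}+\kappa_\alpha^2h(c_\alpha)\le6H$. So the second term of (1) is at most $0.12\,\sigma_\alpha^2$ in absolute value. For a switch that is not a sensor, $(F_s-\theta_s)/\sigma_\alpha^2$ is therefore within $0.12$ of $I+\frac12$. For a sensor, $\Delta_j=1$, and
$$\frac{F_s-\theta_s}{\sigma_\alpha^2}=I+\frac{c_{\alpha+1}-M+\frac12+\kappa_\alpha^2(h(c_\alpha)-H)}{100H^2},\tag{4}$$
which is within $0.12$ of $I$. In both cases $F_s>\theta_s$ when $I\ge1$, and $F_s<\theta_s$ when $I\le-1$.

We now compare with the update rules.

- If $\alpha>1$ and $c_{\alpha-1}$ is low, then $I\le M-H=-1$. Every switch of digit $\alpha$ goes off, as in rule 1.
- If $\alpha>1$ and $c_{\alpha-1}$ is ack, then $c_\alpha=M$ by Lemma 5, and $I\ge2$. Every switch stays on, as in rule 2.
- If $\alpha=1$ or $c_{\alpha-1}$ is a run value, then $I=c_\alpha-j+1$. The switches with $j\le c_\alpha$ stay on and those with $j\ge c_\alpha+2$ stay off. Switch $j=c_\alpha+1$, if it exists and is not a sensor, turns on. If it is a sensor, then $c_\alpha$ is a run value and $h(c_\alpha)=H$. By (4), $F_s-\theta_s$ then has the sign of $c_{\alpha+1}-M+\frac12$. This agrees with rules 2 and 3.

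### 4.3 Proof of Theorem 3(c)

The $k$-means++ rule [3] picks its first center uniformly from the data. It picks each later center with probability proportional to the squared distance to the nearest center already chosen.

Add $W=900k^2L$ copies of the home $(\beta_t,0)$ to each cluster. Section 3 goes through with $N=3L+W$: the anchors are placed as before, and the new points stay in their clusters. There are $O(k^3dm)$ points in all. It suffices to show that the seeding picks the $k$ homes.

Call the other $3L$ points of each cluster *stray*. For small $\delta$ they are within distance 2 of their home. The first pick is stray with probability at most $3L/W$.

Suppose that some, but not all, homes have been picked, and nothing else. Let $D_t$ be the distance from home $t$ to the nearest pick. It is either 0 or at least 2, and $Z=\sum_tD_t^2\ge4$. A stray point of cluster $t$ has squared distance at most $(D_t+2)^2\le4+4D_t^2$. So the next pick is stray with probability at most
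$$\frac{3L(4k+4Z)}{WZ}\le\frac{3L(k+4)}{W}\le\frac{9kL}{W}.$$
Otherwise it is a new home. A union bound over the $k$ picks gives failure probability at most $0.01$.

### 4.4 Proof of Theorem 2

A partition in a clean run is determined by the signs of the polynomials $\|x_i-\mu_t\|^2-\|x_i-\mu_{t'}\|^2$, for $t<t'$, in the $kd$ coordinates of the centers. After a slight perturbation of the centers, none of these is zero. Warren's theorem [13] says that $u$ real polynomials of degree at most 2 in $v\le u$ variables have at most $(8eu/v)^v$ patterns of nonzero signs. Taking $u=n\binom k2$ and $v=kd$ gives the upper bound.

For the lower bound we may assume $cn\ge kd$, since $T\ge1$. Take $c$ small. If $d\ge7$, use Theorem 3(a) with $m=\lfloor n/(12kd)\rfloor$. Since $p\ge kd/14$,
$$T(n,k,d)\ge\left(\frac{n}{24kd}\right)^{kd/14}.$$
If $2\le d\le6$, use Theorem 4 with $m=\lfloor(n/(Ck))^{1/3}\rfloor$. Since $\lfloor k/2\rfloor\ge k/3$,
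$$T(n,k,d)\ge\left(\frac{n}{8Ck}\right)^{k/9}\ge\left(\frac{n}{8Ckd}\right)^{kd/54}.$$

## 5 Appendix II: The construction in the plane

Here we prove Theorem 4. Let $p=\lfloor k/2\rfloor$. We use $2p$ clusters; if $k$ is odd, the remaining center is given one distant point of its own.

The homes will lie along a staircase, and a switch will be a small group of coincident points that crosses a boundary. Between consecutive digits we insert a three-state *relay*. It passes signals in both directions, while shielding the smaller digit from the motion of the larger.

### 5.1 A counter with relays

The variables are $c_1,r_1,c_2,\ldots,r_{p-1},c_p$, in this order. The digits $c_\alpha$ take the same values as before, and $r_\alpha\in\{0,1,2\}$. All start at zero and are updated simultaneously. A digit follows the first of these rules that applies.

1. If $\alpha>1$ and $r_{\alpha-1}=0$, then $c_\alpha$ becomes $0$.
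2. If $c_\alpha=M$, it stays. It also stays if $\alpha<p$, $c_\alpha$ is a run value, and $r_\alpha\ne2$.
3. Otherwise, $c_\alpha$ increases by one.

Relay $r_\alpha$ becomes 0 if $c_\alpha$ is low. It becomes 2 if $c_\alpha$ is high, $r_\alpha\ge1$ and $c_{\alpha+1}=M$. Otherwise it becomes 1.

**Lemma 9.** *This counter reaches a fixed state, and takes at least $m^p$ steps to do so. In every state it visits, and for every $\alpha<p$: if $r_\alpha=2$ then $c_{\alpha+1}=M$, and if $c_\alpha$ is ack then $r_\alpha=2$.*

*Proof.* The relay becomes 2 only when $r_\alpha\ge1$ and $c_{\alpha+1}=M$, and then $c_{\alpha+1}$ stays at $M$. A digit $\alpha<p$ takes an ack value only just after a state in which it has a run value and $r_\alpha=2$. In that state $c_{\alpha+1}=M$, so the relay stays at 2. This proves both implications.

For the length, we prove the following by downward induction on $\alpha$. Suppose $c_\alpha$ and all later variables are zero, and rule 1 does not apply to $c_\alpha$ before it reaches $M$. Then it does reach $M$, after at least $m^{p-\alpha+1}$ steps, and one step after that all later variables are zero. Notice that they remain zero for as long as $c_\alpha\in\{0,M\}$.

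The case $\alpha=p$ is clear. Otherwise, the triple $(c_\alpha,r_\alpha,c_{\alpha+1})$ begins
$$(0,0,0)\to(\text{run},0,0)\to(\text{run},1,0).$$
Its first two entries stay fixed until the third reaches $M$, and the inductive hypothesis applies to this stretch. Then
$$(\text{run},1,M)\to(\text{run},2,M)\to(\text{ack},2,M)\to(\text{clear},2,M)\to(\text{run or done},0,M).$$
By now all variables after $c_{\alpha+1}$ are zero. If $c_\alpha$ is a run value, the next triple is $(\text{run},1,0)$ and the cycle repeats. After $m$ cycles $c_\alpha$ is done, and one step later $r_\alpha=c_{\alpha+1}=0$.

Taking $\alpha=1$, the counter ends in the fixed state $(M,0,\ldots,0)$. ∎

### 5.2 The staircase

Put $K=2M+2$ and $\lambda_\alpha=(24K)^{-\alpha}$. Let $\nu_\alpha$ be $(1,0)$ for odd $\alpha$ and $(0,1)$ for even $\alpha$. The homes $\beta_1,\ldots,\beta_{2p}$ are given by $\beta_1=0$ and
$$\beta_{2\alpha}=\beta_{2\alpha-1}+4\lambda_\alpha\nu_\alpha,\qquad\beta_{2\alpha+1}=\beta_{2\alpha}+2\lambda_\alpha\nu_{\alpha+1}.$$
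Link $t$ is now the segment from $\beta_t$ to $\beta_{t+1}$. Digit $\alpha$ belongs to link $2\alpha-1$, and relay $\alpha$ to link $2\alpha$. The points of a switch of link $t$ are in cluster $t$ when it is off, and in cluster $t+1$ when it is on.

For $\alpha<p$, let $g_\alpha(c)$ be 5 for run values, 6 for ack values, and 0 otherwise. Let $g_p=0$, and put $\Delta_{\alpha,j}=g_\alpha(j)-g_\alpha(j-1)$. Each switch has a *nominal position* $x^\circ$.

- For $1\le j\le M$, the $j$th switch of digit $\alpha$ is on when $c_\alpha\ge j$. It consists of 12 coincident points, with
$$x^\circ=\beta_{2\alpha-1}+2\lambda_\alpha\nu_\alpha-\tfrac1{12}\lambda_\alpha\Delta_{\alpha,j}\,\nu_{\alpha+1}.$$
- For $j=1,2$, the $j$th switch of relay $\alpha$ is on when $r_\alpha\ge j$. It consists of one point, with $x^\circ=\beta_{2\alpha}+\lambda_\alpha\nu_{\alpha+1}$.

Compare any state with the all-zero state. Let $u_t$ be the sum of $x^\circ-\beta_t$ over the points that cluster $t$ has lost, minus the same sum over the points it has gained. Reading $r_0$ and $r_p$ as zero,
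$$\begin{aligned}
u_{2\alpha-1}&=\lambda_\alpha\big(24(c_\alpha+Kr_{\alpha-1})\,\nu_\alpha-g_\alpha(c_\alpha)\,\nu_{\alpha+1}\big),\\
u_{2\alpha}&=\lambda_\alpha\big(24c_\alpha\,\nu_\alpha+(g_\alpha(c_\alpha)+r_\alpha)\,\nu_{\alpha+1}\big).
\end{aligned}$$
Define the field at a switch of link $t$ by
$$F=(x^\circ-\beta_t)\cdot u_t-(x^\circ-\beta_{t+1})\cdot u_{t+1}.$$
Substitution gives
$$\frac{F}{\lambda_\alpha^2}=\begin{cases}48(2c_\alpha+Kr_{\alpha-1})+\frac1{12}\Delta_{\alpha,j}\big(2g_\alpha(c_\alpha)+r_\alpha\big)&\text{for switch $j$ of digit $\alpha$}\\[2pt] g_\alpha(c_\alpha)+2r_\alpha+c_{\alpha+1}/K&\text{for either switch of relay $\alpha$.}\end{cases}$$

Put $K_1=0$ and $K_\alpha=K$ for $\alpha>1$. As before, switch $j$ of digit $\alpha$ is a sensor if $\alpha<p$ and $j$ is an ack value. The thresholds are as follows.

| Switch | $\theta/\lambda_\alpha^2$ |
|---|---|
| switch $j$ of digit $\alpha$, not a sensor | $48(K_\alpha+2j-3)$ |
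| switch $j$ of digit $\alpha$, a sensor | $48(K_\alpha+2j-2)+23/24$ |
| first switch of relay $\alpha$ | $19/4$ |
| second switch of relay $\alpha$ | $7+(M-\frac12)/K$ |

**Lemma 10.** *In every visited state, a switch of digit $\alpha$ or relay $\alpha$ satisfies $|F-\theta|\ge\lambda_\alpha^2/(3K)$. It is on in the next state if and only if $F>\theta$.*

*Proof.* Work in units of $\lambda_\alpha^2$. For a digit switch, the term involving $\Delta_{\alpha,j}$ is at most $6\cdot14/12=7$ in absolute value.

If $\alpha>1$ and $r_{\alpha-1}=0$, then $2c_\alpha\le K-2$ gives $F-\theta\le-41$. If $\alpha>1$ and $r_{\alpha-1}=2$, then $c_\alpha=M$ by Lemma 9, and $F-\theta\ge41$.

Otherwise $Kr_{\alpha-1}=K_\alpha$. For a switch that is not a sensor, $F-\theta$ is then within 7 of $96(c_\alpha-j+1)+48$, so it is positive exactly when $j\le c_\alpha+1$. For a sensor, $F-\theta$ is within 8 of $96(c_\alpha-j+1)$, which settles its sign unless $j=c_\alpha+1$. In that case $g_\alpha(c_\alpha)=5$ and $\Delta_{\alpha,j}=1$, so $F-\theta=(r_\alpha-\frac32)/12$. All of this agrees with rules 1–3.

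For a relay, note that $c_{\alpha+1}/K<1/2$. If $c_\alpha$ is low, then $F<9/2$ and both switches go off. If $c_\alpha$ is high, then $F\ge5$ and the first switch goes on. For the second switch we use Lemma 9.

- If $r_\alpha=0$, then $c_\alpha$ is a run value and $F<11/2$, so the switch is off.
- If $r_\alpha=1$, then $c_\alpha$ is a run value and $F-\theta=(c_{\alpha+1}-M+\frac12)/K$.
- If $r_\alpha=2$, then $c_{\alpha+1}=M$ and $F\ge9$, so the switch is on.

This agrees with the relay rule. Every margin is at least $\min\{1/24,\,1/(2K)\}$, and $K\ge10$. ∎

### 5.3 Placing the points

Let $W=C_0m^3$, where $C_0$ is a large integer constant. From here on, the constants in $O(\cdot)$ are absolute, and in particular do not depend on $C_0$.

Suppose link $t$ has length $\ell$ and direction $\nu$. Put the points of each of its switches at
$$x=x^\circ-\frac{\theta}{\ell W}\,\nu .$$
Since $x^\circ$ is equidistant from the two ends of the link,
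$$\|x-\beta_t\|^2-\|x-\beta_{t+1}\|^2=-2\theta/W.\tag{5}$$
The displacement $\|x-x^\circ\|$ is $O(m\lambda_\alpha/W)$ for digit $\alpha$. For relay $\alpha$ it is $O(\lambda_\alpha/W)$, which is $O(m\lambda_{\alpha+1}/W)$.

Add coincident anchors so that in the all-zero state, cluster $t$ has size $W$ and mean $\beta_t$. There are at most $kW$ points altogether.

Let $t\in\{2\alpha-1,2\alpha\}$. In any state, cluster $t$ has $W+O(m)$ points. The sum of $x-\beta_t$ over them is $-u_t+O(m^2\lambda_\alpha/W)$, and $\|u_t\|=O(m\lambda_\alpha)$. Its mean is therefore
$$\mu_t=\beta_t-\frac{u_t}{W}+O\!\left(\frac{m^2\lambda_\alpha}{W^2}\right).\tag{6}$$
Both $\mu_t$ and the anchors of cluster $t$ are within $O(m\lambda_\alpha/W)$ of $\beta_t$.

**Lemma 11.** *Let $C_0$ be large enough. If the centers are the means of a visited state, then the next assignment has no ties and produces the partition of the next state.*

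*Proof.* The staircase is monotone in both coordinates. So the distance between two homes is at least the length of any link between them. For $t<t'$ this gives $\|\beta_t-\beta_{t'}\|\ge2\lambda_{\lceil t/2\rceil}$. The centers and anchors of both clusters are thus within $O(m/W)\,\|\beta_t-\beta_{t'}\|$ of their homes. It follows that every anchor stays in its cluster.

Next, take a switch point $x$ of link $t$, and a cluster $i\notin\{t,t+1\}$. Let $t'$ be whichever of $t,t+1$ is closer to $i$ in the row, and put
$$a=x^\circ-\beta_{t'},\qquad v=\beta_i-\beta_{t'} .$$
By monotonicity, the component of $a$ along the link has nonpositive inner product with $v$. The component across the link is zero for a relay. For digit $\alpha$ it has length at most $\lambda_\alpha/2\le\|v\|/4$, because the adjacent links have length at least $2\lambda_\alpha$. Hence
$$\|x^\circ-\beta_i\|^2-\|x^\circ-\beta_{t'}\|^2=\|v\|^2-2a\cdot v\ \ge\ \|v\|^2/2 .$$
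We have $\|v\|\ge2\lambda_\alpha$ for digit $\alpha$, and $\|v\|\ge4\lambda_{\alpha+1}$ for relay $\alpha$. In both cases $\|a\|=O(m\|v\|)$, and each of $\|x-x^\circ\|$, $\|\mu_i-\beta_i\|$ and $\|\mu_{t'}-\beta_{t'}\|$ is $O(m\|v\|/W)$. Replacing $x^\circ,\beta_i,\beta_{t'}$ by $x,\mu_i,\mu_{t'}$ therefore changes the left-hand side by $O(m^2\|v\|^2/W)$. So $x$ is strictly closer to $\mu_{t'}$ than to $\mu_i$.

It remains to choose between clusters $t$ and $t+1$. For a switch of digit $\alpha$ or relay $\alpha$, the point $x$ is within $O(\lambda_\alpha)$ of both homes. Expanding the squares with (5) and (6),
$$\frac W2\Big(\|x-\mu_t\|^2-\|x-\mu_{t+1}\|^2\Big)=F-\theta+O\!\left(\frac{m^2\lambda_\alpha^2}{W}\right).$$
The error is $O(\lambda_\alpha^2/(C_0m))$. For large $C_0$ it is smaller than the margin $\lambda_\alpha^2/(3K)$, and Lemma 10 finishes the proof. ∎

Start Lloyd's method at the homes. By Lemma 11 the run is clean and follows the counter, and by Lemma 9 its length is at least $m^{\lfloor k/2\rfloor}$. This proves Theorem 4.
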